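# The Price of Slow Mixing in Constrained Policy Optimization: Bias Span Cannot Replace Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many interactions are needed to find an $\epsilon$-optimal policy of an average-cost constrained Markov decision process (CMDP) within a smooth, gradient-dominated policy class. If the bias span is at most $H$ and the mixing time is at most $\tau\le\infty$, the answer is
$$\min\{HB^3\tau^{3/2}\epsilon^{-2},\;H^4B^6\epsilon^{-5}\},$$
where $B$ measures the conditioning of the class. Hence, in contrast to tabular and linear models, the mixing time cannot be replaced by the span. With the span alone, the minimax regret over $N$ steps has order $N^{4/5}$. The upper bound is attained on one trajectory by a successive convex approximation algorithm that, with high probability, executes only feasible policies. The lower bound holds for a plain Gaussian policy with $O(\log^2(1/\epsilon))$ parameters, against agents with a simulator and unlimited reuse of experiences.

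## I. Introduction

### A. Background

An agent deployed in a physical system must learn from one continuing trajectory while respecting long-run constraints. Tian, Liu, Huang and Luo [1] proposed the SCAOPO algorithm for this task. It builds convex surrogates from a window of recent experiences, and its analysis concerns convergence to Karush-Kuhn-Tucker (KKT) points. The analysis assumes smooth average costs and uniform ergodicity. The latter is what makes a window of logarithmic length sufficient.

Uniform ergodicity asks the entire state to be forgotten quickly, including components that barely affect the costs. The *bias span* measures only how much the initial state can change the accumulated cost, and it can be far smaller than the mixing time. In tabular reinforcement learning (RL), the span has replaced the mixing time with no loss in the rate. We ask whether the same is possible for parameterized policy optimization, and what slow mixing costs if it is not.

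### B. Related Works

**Span-based guarantees:** With a simulator, $\tilde O(|\mathcal S||\mathcal A|H/\epsilon^2)$ samples suffice in tabular MDPs [2]. Linear MDPs admit $\tilde O(\sqrt N)$ regret under a span bound [3]. Weakly communicating tabular models have also been treated with constraints [4] and by policy gradient methods [5].

**General parameterization:** Regret $\tilde O(\sqrt N)$ is obtained in [6] for ergodic MDPs, together with an approximate smoothness property of the objective. Ergodic CMDPs are treated in [7]. The closest result without ergodicity is [8], which obtains $\tilde O(\sqrt N)$ regret in unichain MDPs. It uses a linear critic, and hitting times that control the time-averaged law of the whole state.

**Lower bounds:** For discounted problems with gradient domination, $\epsilon^{-2}$ is the optimal rate [9]. That lower bound is a two-point argument, and it leaves gaps in the horizon and in the domination constant. The bounds in [10] concern oracles that reveal less than the MDP does. Our construction uses the hidden-chain technique of [11], [12], arranged across scales in the spirit of Whitney's example [13].

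### C. Contributions

- **A lower bound for all agents:** We construct gradient-dominated problems with bounded span that require $\tilde\Omega(\epsilon^{-5})$ interactions. When the mixing time is also bounded, it must enter with exponent $3/2$.
- **A matching safe algorithm:** The bound is attained in all parameters, up to logarithms, without resets or a critic.
- **Smoothness from the span:** A bounded span already implies that the average costs are continuously differentiable, with a nearly Lipschitz gradient.

Section II states the problem, Section III the algorithm, and Section IV the main results. Section V describes the hard instances, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

Consider an MDP with measurable state and action spaces, an unknown kernel $P$, and costs $C_0,\dots,C_m$ with values in $[-1,1]$. The constraint limits are absorbed into the costs. For policies $\pi_\theta$, the problem is
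$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\ i=1,\dots,m,\qquad J_i(\theta)=\lim_{L\to\infty}\frac1L\,\mathbb E_\theta\sum_{t<L}C_i(s_t,a_t).\tag{1}$$
Let $J^*$ be its optimal value and $P_\theta$ the state kernel under $\pi_\theta$. The regret after $N$ steps is $\mathbb E\sum_{t<N}(C_0(s_t,a_t)-J^*)$.

**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. The following hold for every $\theta$ at distance less than $1/G$ from $\Theta$.

1. The policy has a positive density that is twice continuously differentiable in $\theta$, and for every $s$,
$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\big[\|\nabla\log\pi_\theta(a|s)\|^8+\|\nabla^2\log\pi_\theta(a|s)\|^4\big]\le G^8.$$
2. For each $i$ there is a function $V_i^\theta$ with $\sup V_i^\theta-\inf V_i^\theta\le H$ and
$$J_i(\theta)+V_i^\theta(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}C_i(s,a)+P_\theta V_i^\theta(s).$$
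3. If $\tau<\infty$, then $|P_\theta^\tau(s,E)-P_\theta^\tau(s',E)|\le1/2$ for all states $s,s'$ and events $E$.

Here $2\le H\le\tau$ are integers, except that $\tau=\infty$ is allowed and means that no ergodicity is assumed. We write $\Gamma=G\sqrt H$ and normalize so that $D\Gamma\ge1$.

Lemma 1 below shows that each $J_i$ is differentiable. For a differentiable $L$, put
$$\mathcal G_L(\theta)=\max_{\theta'\in\Theta}\langle\nabla L(\theta),\theta-\theta'\rangle.$$

**Assumption 2.**

1. There is $\mu\ge1$ such that every convex combination $L$ of $J_0,\dots,J_m$ satisfies $L(\theta)-\min_\Theta L\le\mu\,\mathcal G_L(\theta)$ on $\Theta$.
2. A feasible $\theta^0$ is given. Some point of $\Theta$, not necessarily known, satisfies $J_i\le-\xi$ for all $i\ge1$, where $\xi\in(0,1]$.

The first condition is the variational form of gradient domination, the standard route from stationarity to global optimality [14], [15]. The second is Slater's condition.

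*Example 1 (Weak long memory):* Suppose the state records the last $W$ actions, such as transmit powers that determine a thermal load. Let the policy ignore this record, and let the record change the cost by at most $H/W$. Then the span is at most $H$, whereas for continuous actions the mixing time is $W$.

The results are expressed through
$$B=\frac{\mu GD}{\xi},\qquad T_\epsilon=\min\Big\{\tau,\Big(\frac{HB}{\epsilon}\Big)^2\Big\},\qquad \mathcal N(\epsilon)=\frac{HB^3T_\epsilon^{3/2}}{\epsilon^2}.\tag{2}$$
Throughout, $C$ denotes absolute constants. The notation $\tilde O$ hides powers of logarithms of the problem parameters, the accuracy, the horizon and the failure probability.

## III. Algorithmic Framework

### A. Challenges of Solving Problem (1)

A window of length $T$ estimates $J_i$ with bias at most $H/T$. Without mixing, it is not evident that its *gradient* is close to $\nabla J_i$, or even that $\nabla J_i$ exists. Long windows are also expensive, so each gradient estimate should serve for many updates, all of which must preserve feasibility.

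### B. Estimation Strategy

A *window* consists of $2T$ consecutive steps under one parameter, starting from the current state. Let $\bar C_i$ be the mean of its last $T$ costs, and let $p_\theta$ be the product of $\pi_\theta(a_t|s_t)$ over the window. Given a baseline $J_i^\circ$, define
$$\tilde g_i=(\bar C_i-J_i^\circ)\nabla\log p_\theta,\qquad \tilde d_i=(\bar C_i-J_i^\circ)\,\frac{2(\nabla p_\theta-\nabla p_{\theta'})}{p_\theta+p_{\theta'}}.\tag{3}$$
For $\tilde g_i$ the window is run under $\theta$. For $\tilde d_i$ a fair coin selects $\theta$ or $\theta'$. The latter is the defensive off-policy estimator used in [9], [10], and we accumulate it recursively as in [17].

The *median* of $M$ vectors is the one among them that minimizes the radius of a ball, centered at it, containing more than half of them [18].

### C. Summary of the Algorithm

Put
$$\omega_j=\min\{2^{-j},\,2^{1-\lfloor2^jH/\tau\rfloor}\},\qquad e_j=\sum_{l\ge j}(l+1)\sqrt{\omega_l}.$$
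Fix a small absolute constant $c>0$ and a failure probability $p$. Stage $k$ uses $\gamma=2^{-k}$, $\zeta=\gamma/(D\Gamma)$ and
$$T=2^jH,\qquad r=2^{-j/2},\qquad \eta=\frac{c\zeta}{\Gamma(j+1)^2},\qquad Q=\Big\lceil\frac r{\Gamma\eta}\Big\rceil,\tag{4}$$
where $j\ge0$ is the least integer with $Qe_j\le c\zeta$. The batch sizes are $n_0=\lceil(c\zeta)^{-2}\rceil$ and $n_1=\lceil n_0/Q\rceil$. Every estimate is kept in
$$M=\big\lceil5\log\big(2^{k+1}(m+1)(1+4/(r\zeta))/p\big)\big\rceil$$
copies, each of which collects its own windows.

**Algorithm 1.** For $k=1,2,\dots$, start from the current parameter and repeat the following for $t=0,1,\dots$.

1. If $Q$ divides $t$, begin an *epoch*. Each copy averages $\bar C_i$ over $n_0$ windows under $\theta^t$. Set $\hat J_i$ and $J_i^\circ$ to the median. Each copy then sets its gradient estimate to the mean of $\tilde g_i$ over $n_0$ further windows.
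2. Otherwise, add $\langle\hat g_i,\theta^t-\theta^{t-1}\rangle$ to $\hat J_i$. Each copy adds to its gradient estimate the mean of $\tilde d_i$ over $n_1$ windows for the pair $(\theta^t,\theta^{t-1})$.
3. Let $\hat g_i$ be the median gradient estimate and $I=\{0\}\cup\{i:\hat J_i\ge-\gamma\}$. Solve the convex problem
$$\bar\theta\in\arg\min_{\theta\in\Theta}\ \max_{i\in I}\ \langle\hat g_i,\theta-\theta^t\rangle.\tag{5}$$
4. If the value of (5) is at least $-\gamma$, end the stage. Otherwise set $\theta^{t+1}=\theta^t+(\eta/D)(\bar\theta-\theta^t)$.

Problem (5) is a feasible-direction step in the sense of Zoutendijk [16]. It resembles the feasible update of [1], applied jointly to the objective and the nearly active constraints. The algorithm does not use $\mu$ or $\xi$.

## IV. Complexity Analysis

Let $u_{i,j}(\theta,s)$ be the mean of $\bar C_i$ for a window with $T=2^jH$ that starts at $s$.

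**Lemma 1** *(Smoothness from the span).* Under Assumption 1, $J_i$ is continuously differentiable near $\Theta$. For all $\theta\in\Theta$, $s$ and $j$,
$$\|\nabla J_i\|\le C\Gamma,\qquad\|\nabla^2u_{i,j}\|\le C\Gamma^2(j+1)^2,\qquad\|\nabla u_{i,j}-\nabla J_i\|\le C\Gamma e_j.$$

The proof is in Appendix A.

**Theorem 1** *(Upper bound).* Under Assumptions 1 and 2, the following hold with probability at least $1-p$. Every policy executed by Algorithm 1 is feasible. For every $\epsilon\in(0,1)$, all iterates after the first $\tilde O(\mathcal N(\epsilon))$ interactions satisfy $J_0-J^*\le\epsilon$.

With $p=1/N$, the regret after $N$ steps is
$$\tilde O\Big(\min\big\{(HB^3\tau^{3/2}N)^{1/2},\ (H^4B^6)^{1/5}N^{4/5}\big\}\Big).\tag{6}$$

The proof is in Appendix B. For the converse, an agent may take arbitrary actions, store all its experiences and compute without limit. It may also query a simulator at any state-action pair, at the cost of one interaction.

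**Theorem 2** *(Lower bound).* There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $H\ge2$, $GD\sqrt H\ge1$, $\mu\ge50$ and $\xi=1$. Let
$$0<\epsilon\le\frac{\epsilon_0}{B\sqrt H},\qquad\Lambda=\log\frac1\epsilon,\qquad H\Lambda^{23}\le\tau\le\infty.$$
There is a distribution over instances satisfying Assumptions 1 and 2, all with the same set $\Theta$ of dimension $O(\Lambda^2)$ and the same Gaussian policy with mean $\theta$ and covariance $\sigma^2I$. For an instance drawn from it and any agent using
$$N\le c_0\Lambda^{-24}\mathcal N(\epsilon)$$
interactions:

1. the output $\theta\in\Theta$ satisfies $J_0(\theta)-J^*>\epsilon$ with probability at least $1-\epsilon$;
2. if the interactions form one trajectory, the regret is at least $\epsilon N$.

The proof is in Appendix C. Solving $N=c_0\Lambda^{-24}\mathcal N(\epsilon)$ for $\epsilon$ shows that (6) is also tight up to logarithms in this range. In particular, for $\tau=\infty$ and fixed $H,G,D,\mu$, the minimax sample complexity is $\tilde\Theta(\epsilon^{-5})$ and the minimax regret is $\tilde\Theta(N^{4/5})$.

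**Remark 1** *(Key differences from the related works).*

- **Window and reuse:** The logarithmic window of [1] becomes $T_\epsilon$, up to logarithms. Without mixing this is quadratic in $1/\epsilon$. Theorem 2 covers every way of reusing old experiences.
- **Source of the difficulty:** Each hard instance is uniformly ergodic, has a nondegenerate Fisher matrix, and has no suboptimal stationary point. It has $m=0$, and constant constraints can be added freely.
- **Assumptions:** The $\sqrt N$ bounds of [3], [8] use a model of the dynamics or of the value function. Theorem 2 shows that gradient domination does not substitute for such structure.

## V. Hard Instances

Informally, a large gain lies behind a gate whose direction is revealed only after two smaller gains have been collected. Each of these is hidden in the same way. Smaller gains depend on longer moving averages of the actions, so each scale contributes little to the span. The agent must discover all the smallest gains in order, against constant noise.

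### A. Scales

Let $d$ be the integer with $2^d\le\Lambda^{-8}B\sqrt{T_\epsilon}<2^{d+1}$. For $h=1,\dots,d$, set
$$\delta_1=\epsilon2^{-d},\qquad T_h=\min\Big\{\Big\lfloor\frac\tau2\Big\rfloor,\Big\lfloor\frac H{\Lambda^32^h\delta_1}\Big\rfloor\Big\},\qquad\delta_h=\delta_1\sqrt{T_1/T_h}.$$
Let $A_0=0$, $A_h=2A_{h-1}+5\delta_h$ and $A=A_d$.

Actions and parameters consist of $2d+1$ blocks in $\mathbb R^\kappa$, where $\kappa=\lceil C_*\Lambda\rceil$ for a large absolute constant $C_*$. There is one *top* block, indexed by $0$, and there are two *lower* blocks at each height $h$. Thus $n=(2d+1)\kappa$. Let $\Theta$ be the product of balls of radius $\rho$, where
$$\rho=\frac D{2\sqrt{2d+1}},\qquad\sigma=\frac{2\sqrt n}G,\qquad\varsigma=\frac{2000A}{\mu\rho},\qquad R_h=\frac{\delta_h}\varsigma.$$

### B. Nested Gates

Take a complete binary tree of height $d$. Each node $\nu$ of positive height has two *keys* $u_\nu,v_\nu$, and there is one further key $u_*$. All keys are independent and uniform on the unit sphere of $\mathbb R^\kappa$.

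Let $z=(x_1,y_1,\dots,x_d,y_d)$ have all its blocks in the unit ball, and let $\psi(x)=\min\{1,10(x-0.3)_+\}$. At height $0$, put $F_\nu=0$ and $U_\nu=1$. For a node of height $h\ge1$ with children $\nu',\nu''$, write $\alpha=\langle u_\nu,x_h\rangle$ and $\beta=\langle v_\nu,y_h\rangle$. Put $U_\nu=\psi(\beta)$ and
$$\begin{aligned}F_\nu={}&(1-\psi(\alpha))\,\big[F_{\nu'}+\delta_hU_{\nu'}(1+\alpha)\big]\\&+\psi(\alpha)\,\big[A_{h-1}+2\delta_h+F_{\nu''}+\delta_hU_{\nu''}(1+\beta)\big]+\delta_h(\alpha-0.1)_+.\end{aligned}\tag{7}$$
Write $F,U$ for the functions at the root.

### C. The Environment

The state holds the last $T_1$ actions, initially zero, and a stored cost $\pm1/4$, initially $1/4$. The cost $C_0$ is the stored cost.

Let $\bar a_{b,j}$ be the mean of block $b$ over the last $T_j$ actions, and let $\Pi$ be projection onto the unit ball. A lower block of height $h$ is read as $z_b=\Pi(\bar a_{b,h}/R_h)$. The top block is read as $z_0=\Pi(0.9\,\bar a_{0,d}/\rho)$. Define the penalty
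$$\Psi=\sum_{b\ne0}\ \sum_{j=\mathrm{height}(b)}^d\delta_j\min\Big\{\Big(\frac{\|\bar a_{b,j}\|}{R_j}-0.8\Big)_+,\ \ell_j\Big\},$$
with $\ell_j=1$ for $j<d$ and $\ell_d=2\rho/R_d$. Let
$$g_1=c_1-(\langle u_*,z_0\rangle-0.1)_+,\qquad g_2=c_2-\langle u_*,z_0\rangle.$$
The constants $c_1,c_2$ make both stationary means vanish when the top block of $\theta$ is $\rho u_*$. By rotational symmetry they do not depend on the keys. Finally, put
$$\bar c=g_1\,(6A-F-4AU+\Psi)+A\,g_2\,U.\tag{8}$$
A transition appends the action to the record. It then redraws the stored cost with probability $2/H$, choosing a sign so that the mean is $\bar c$.

## VI. Conclusion

For gradient-dominated CMDPs, the span and the mixing time play different roles, and (2) gives their joint effect up to logarithms. The upper bound requires bounded costs and known bounds $H$ and $G$. It therefore does not cover the unbounded queueing and linear-quadratic examples of [1]. The lower bound does not address stronger structural assumptions such as compatible function approximation.

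## Appendix A: Proof of Lemma 1 and Moment Bounds

We drop the index $i$.

**1. Likelihoods.** A trajectory of $L$ steps from a fixed state has density $p_\theta$ with respect to a measure that does not depend on $\theta$. Let $S=\nabla\log p_\theta$.

For $L=1$, the ratios $\nabla p_\theta/p_\theta$ and $\nabla^2p_\theta/p_\theta$ are bounded in $L^2(p_\theta)$. The theorems of Scheffé and Vitali then show that $\theta\mapsto p_\theta$ is twice continuously differentiable into $L^1$. In particular, scores have conditional mean zero. Burkholder's inequality in Hilbert space and Minkowski's inequality now give, for all $L$,
$$\|S\|_{L^8(p_\theta)}\le CG\sqrt L,\qquad\|\nabla^2\log p_\theta\|_{L^4(p_\theta)}\le G^2L.\tag{9}$$
The differentiability argument therefore applies to every $L$. The first and second directional derivatives of $p_\theta$ integrate to zero, and their $L^1$ norms are at most $CG\sqrt L$ and $CG^2L$.

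**2. Values.** Assumption 1-2) gives $u_j-J=(P_\theta^TV^\theta-P_\theta^{2T}V^\theta)/T$. Assumption 1-3) shows that the expected cost at time $t$ is within $2^{1-\lfloor t/\tau\rfloor}$ of $J$. Hence $|u_j-J|\le\omega_j$.

**3. Derivatives.** Fix $\theta$ at distance less than $1/(2\Gamma)$ from $\Theta$, and a unit vector $v$. For $|x|\le1/(2\Gamma)$, let $f_j(x,s)=u_j(\theta+xv,s)$. Put $K_j=\sup_{x,s}|f_j''|$ and $\lambda_j=\Gamma2^{j/2}$. Step 1 gives $|f_0'|\le C\Gamma$ and $K_0\le C\Gamma^2$.

On this interval, the mean value theorem yields Landau's inequality
$$\|g'\|_\infty\le2\|g\|_\infty/\ell+\ell\|g''\|_\infty,\qquad0<\ell\le1/\Gamma.\tag{10}$$
Applied to $f_j(\cdot,s)-f_j(\cdot,s')$, it bounds the oscillation of $f_j'$ over states by $4\cdot2^{-j}/\ell+2\ell K_j$.

Now differentiate twice the identity
$$u_{j+1}=\tfrac12(P_\theta^T+P_\theta^{2T})u_j,\qquad T=2^jH.$$
Derivatives of the likelihood integrate to zero, so the terms containing them involve only the oscillations of $f_j$ and $f_j'$. Thus
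$$K_{j+1}\le K_j+C\lambda_j(2^{-j}/\ell+\ell K_j)+C\lambda_j^22^{-j}.$$
Fix $q\ge1$ and take $\ell=1/(q\lambda_j)$. Then $K_{j+1}\le(1+C/q)K_j+Cq\Gamma^2$. Iterating $q$ times gives $K_q\le Cq^2\Gamma^2$.

Finally, apply (10) to $f_{j+1}-f_j$ with $\ell=\sqrt{\omega_j}/((j+1)\Gamma)$. This gives
$$\|\nabla u_{j+1}-\nabla u_j\|\le C\Gamma(j+1)\sqrt{\omega_j}.$$
The right side is summable, so the gradients converge uniformly. Lemma 1 follows. ∎

**Lemma 2.** Let $T=2^jH$, $r=2^{-j/2}$ and $\theta,\theta'\in\Theta$. From any state $s$, we have $\|\bar C-J(\theta)\|_{L^4(p_\theta)}\le Cr$. If $J^\circ$ is within $O(r)$ of $J(\theta)$ and $J(\theta')$, then
$$\mathbb E\tilde g=\nabla u_j(\theta,s),\qquad\mathbb E\|\tilde g\|^2\le C\Gamma^2,$$
$$\mathbb E\tilde d=\nabla u_j(\theta,s)-\nabla u_j(\theta',s),\qquad\mathbb E\|\tilde d\|^2\le C\Gamma^4\|\theta-\theta'\|^2/r^2.$$

*Proof.* Over successive stretches of $H$ steps, the quantities $\sum(C_i-J)+V^\theta(\text{end})-V^\theta(\text{start})$ are martingale differences bounded by $3H$. Azuma's inequality gives the first claim. The two means follow from Step 1. The bound for $\tilde g$ follows from (9) and Hölder's inequality.

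For $\tilde d$, let primes denote quantities at $\theta'$. Put $q=(p+p')/2$, $\phi=p^{1/8}$ and $W=p^{1/4}S$. Since $\nabla p=\phi^6W$ and $p,p'\le2q$,
$$\|\nabla p-\nabla p'\|\le Cq^{3/4}\big(\|W-W'\|+|\phi-\phi'|\,\phi'\|S'\|\big).$$
Integrate along the segment from $\theta$ to $\theta'$ and use (9). With norms taken under the reference measure,
$$\|W-W'\|_4\le CG^2T\|\theta-\theta'\|,\qquad\|\phi-\phi'\|_8\le CG\sqrt T\|\theta-\theta'\|,\qquad\|\phi'S'\|_8\le CG\sqrt T.$$
So $(\nabla p-\nabla p')/q$ has $L^4(q)$ norm at most $CG^2T\|\theta-\theta'\|$. Hölder's inequality and $G^2T=\Gamma^2/r^2$ complete the proof. ∎

## Appendix B: Proof of Theorem 1

In Steps 1–3, the constants $C$ do not depend on $c$.

**1. Medians.** Let $X^1,\dots,X^M$ be vector martingales for a common filtration, starting at zero. Suppose only one of them, chosen predictably, moves at each time. Suppose also that the conditional variances of each sum to at most $v$.

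The product $\prod_l(1+\|X^l\|^2/(10v))$, multiplied by $\exp(-\text{accumulated variance}/(10v))$, is a nonnegative supermartingale. Apply Ville's inequality. Except with probability $e^{M/10}2^{-M/2}\le e^{-M/5}$, more than half of the $X^l$ have norm at most $\sqrt{10v}$ at every time.

If more than half of the vectors lie within distance $x$ of a target, their median lies within $3x$ of it.

**2. Accuracy within an epoch.** The initial value estimates have martingale variance at most $Cr^2/n_0$ and bias at most $\omega_j\le re_j\le cr\zeta$. So, unless Step 1 fails, their median has error at most $Ccr\zeta$.

Since $(Q-1)\eta<r/\Gamma$, the baseline stays within $Cr$ of $J_i(\theta^t)$ throughout the epoch, and Lemma 2 applies. Each copy of the gradient estimate has accumulated bias at most $CQ\Gamma e_j\le Cc\Gamma\zeta$. Its accumulated variance is at most
$$\frac{C\Gamma^2}{n_0}+(Q-1)\frac{C\Gamma^4\eta^2}{r^2n_1}\le\frac{C\Gamma^2}{n_0}.$$
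Unless Step 1 fails, the median therefore has error at most $Cc\Gamma\zeta$. By Lemma 1, $\nabla J_i$ varies by at most $Cc\Gamma\zeta$ over distance $\eta$. Each update of $\hat J_i$ thus adds an error of at most $Cc\Gamma\zeta\eta$, and these errors total at most $Cc\zeta$.

For small $c$, every $\theta\in\Theta$ within $\eta$ of $\theta^t$ consequently satisfies
$$\|\hat g_i-\nabla J_i(\theta)\|\le\frac\gamma{4D},\qquad|\hat J_i-J_i(\theta^t)|\le\frac\gamma2,\qquad|J_i(\theta)-J_i(\theta^t)|\le\frac\gamma2.\tag{11}$$

**3. Feasibility and descent.** By (11), an update decreases every $J_i$ with $i\in I$ by at least $\eta\gamma/(2D)$. For $i\notin I$, we have $J_i(\theta^t)<-\gamma/2$, so $J_i(\theta^{t+1})\le0$. Feasibility is therefore preserved.

A complete epoch decreases $J_0$ by at least $r\zeta/2$. Hence a stage begins at most $1+4/(r\zeta)$ epochs before it ends or an estimate fails. The choice of $M$ bounds the failure probability of stage $k$ by $p2^{-k}$.

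**4. The end of a stage.** Suppose the stage ends at $\theta$. The minimax theorem applied to (5), together with (11), gives convex weights $\lambda$ supported on $I$ such that $L=\sum\lambda_iJ_i$ has $\mathcal G_L(\theta)\le5\gamma/4$. Also $J_i(\theta)\ge-3\gamma/2$ for $i\in I\setminus\{0\}$. By Assumption 2, for all $\theta'\in\Theta$,
$$\lambda_0\big(J_0(\theta)-J_0(\theta')\big)-\sum_{i\ge1}\lambda_iJ_i(\theta')\le3\mu\gamma.$$
If $\lambda_0\ge\xi/6$, take $\theta'$ optimal to obtain $J_0(\theta)-J^*\le18\mu\gamma/\xi$. Otherwise take the Slater point. This gives $3\mu\gamma\ge\xi-3\lambda_0>\xi/2$, and the same bound holds because $J_0-J^*\le2$.

**5. Number of interactions.** Stage $k$ therefore starts with suboptimality at most $\Delta_k=36\mu2^{-k}/\xi$, and it has $\zeta=\Delta_k/(36B\sqrt H)$.

The condition $Qe_j\le c\zeta$ holds, with $Q=1$, for some $2^j=\tilde O(\zeta^{-2})$. Below that value of $j$, it also holds once $2^jH\ge C\tau\log(2/\zeta)$. Hence $T=\tilde O(T_{\Delta_k})$.

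The stage has $O(\Delta_k/(r\zeta))$ epochs, each with $O(M\zeta^{-2})$ windows. Its number of interactions is
$$O\big(MT\Delta_k/(r\zeta^3)\big)=\tilde O(\mathcal N(\Delta_k)).$$
These bounds grow geometrically in $k$. Summing up to the first $k$ with $\Delta_k\le2\epsilon$ proves the sample bound.

**6. Regret.** For a window of iteration $t$, let $Z$ be the sum of $C_0-J_0(\theta^t)$ over the window, plus the increment of $V_0^{\theta^t}$ across it. Under $\theta^t$, we have $\mathbb EZ=0$.

The parameter $\theta^{t-1}$ is used only when $\Gamma\eta<r$. In that case Lemma 2's martingale argument gives $\|Z\|_{L^2}\le C\sqrt{HT}$ along the segment between the two parameters. By (9), under $\theta^{t-1}$ we have $\mathbb EZ\le CT\Gamma\eta\le CT\zeta$.

An iteration of $L$ interactions thus has conditional expected cost at most $L(J_0(\theta^t)+C\zeta)+H$. Here $H/L\le r^2/n_1\le C\zeta$ by (4). The iteration cut off by the horizon adds $O(H)$, and failures add $O(1)$.

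Splitting the stages at $\Delta_k=\epsilon$ bounds the regret by $\tilde O(\epsilon\mathcal N(\epsilon)+\epsilon N)$. Optimizing $\epsilon$, or using the trivial bound $2N$, gives (6). ∎

## Appendix C: Proof of Theorem 2

We take $\epsilon_0$ sufficiently small throughout and write $J=J_0$.

**1. Scales.** The definitions give
$$\Lambda^3\le2^d\le\epsilon^{-3},\quad d\le5\Lambda,\quad\frac{T_\epsilon}{8\Lambda^{11}}\le T_1\le T_\epsilon,\quad T_d\ge4H\Lambda^{22},\quad1\le\frac{T_h}{T_{h+1}}\le3.$$
The bounds on $T_1$ use $\epsilon/B\le H/\sqrt{T_\epsilon}$, with equality when $T_\epsilon<\tau$. Also $T_1/T_h\le2^h$. It follows that
$$\delta_h\le2^{h/2}\delta_1,\quad A_h\le13\cdot2^h\delta_1,\quad2.5\epsilon\le A\le13\epsilon,\quad\delta_d\le\frac\epsilon{\mu\Lambda^3},\quad R_d\le\frac\rho{\Lambda^3}.\tag{12}$$
Moreover, $\delta_1\sqrt{T_1}\ge\Lambda^{5/2}\epsilon/(3B)$, whereas $\sigma\sqrt\kappa\,\varsigma=O(\Lambda^2\epsilon/B)$. Hence
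$$R_h\ge50\sigma\sqrt{\kappa/T_h}.\tag{13}$$
Finally, $|\bar c|\le C\Lambda\epsilon\le1/8$, so the environment is well defined.

**2. Three properties of the gates.**

*(a) Amplitude.* Induction in (7) gives $0\le F_\nu\le A_h$ at height $h$. Changing all blocks and keys of height at most $h<d$ changes the functions at height $h+1$ by at most $A_h+2\delta_{h+1}$. Higher nodes take convex combinations of these changes, so the same bound holds for $F$. The same reasoning shows that $F$ is $CA$-Lipschitz in each block.

*(b) Ascent.* Call a node *solved* at $z$ if it has height $0$, or if $\alpha>0.5$, $\beta>0.5$ and $\nu''$ is solved.

Suppose $\nu$ is unsolved. We claim that its subtree contains a key $k$, acting on a block $b$ of some height $h$, with $\langle k,z_b\rangle\le0.5$ and the following property. For every $\lambda\ge0$, on the set of $z'$ whose blocks are within $0.05$ of those of $z$, the function $F_\nu+\lambda U_\nu$ depends on $z_b'$ only through $\langle k,z_b'\rangle$. Its slope in this correlation is at least $\delta_h$, and equals $\delta_h$ where the correlation is negative.

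We argue by induction on the height.

- If $0.2\le\alpha\le0.5$, take $k=u_\nu$. The first bracket in (7) is nondecreasing in $\alpha$ and never exceeds the second. The last term supplies the slope.
- If $\alpha<0.2$, then $\psi(\alpha)=0$ nearby. If $\nu'$ is solved, then $U_{\nu'}=1$ nearby, and we take $k=u_\nu$. Otherwise apply the claim to $\nu'$, with coefficient $\delta_h(1+\alpha)\ge0$.
- If $\alpha>0.5$, then $\psi(\alpha)=1$ nearby. If $\nu''$ is solved, then $\beta\le0.5$ and $U_{\nu''}=1$ nearby, and we take $k=v_\nu$. Otherwise apply the claim to $\nu''$.

*(c) Concealment.* Order the keys recursively: first those of $\nu'$, then $u_\nu$, then those of $\nu''$, then $v_\nu$. Put $u_*$ last. An action record *hits* a key if the corresponding reading has correlation above $0.1$ with it. Let $\bar c^{[l]}$ be (8) with all keys after the $l$-th replaced by zero.

If no key of index at least $l$ is hit, then $\bar c=\bar c^{[l]}$. Indeed, for a key of index greater than $l$, the terms $\psi(\cdot)$ and $(\cdot-0.1)_+$ vanish both before and after replacement. Its remaining, linear, occurrence is multiplied by $\psi$ of the preceding key's correlation, which also vanishes. The factor in question is:

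- $U_{\nu'}$ or $U_{\nu''}$, for keys of height at least two;
- $\psi(\alpha)$, for $v_\nu$ at height one;
- the gate of the nearest ancestor whose second subtree contains $\nu$, for $u_\nu$ at height one;
- $U$, for $u_*$.

**3. Assumption 1.** The choice of $\sigma$ gives the moment bound, since a standard Gaussian vector has eighth norm moment at most $105n^4$.

Couple two trajectories by giving them the same actions and redraw times. Their records agree after $T_1$ steps. A redraw occurs in the next $H$ steps with probability at least $1-e^{-2}$. Since $T_1+H\le\tau$, the mixing bound holds.

Let $\Omega_h$ be the largest change in $\bar c$ caused by altering the means $\bar a_{b,j}$ with $j\le h$. Property (a), (12) and the clipping in $\Psi$ give $\Omega_h\le C\Lambda2^h\delta_1$. Considering whether a redraw occurs in $(t/2,t]$ shows that the expected costs at time $t$ differ by at most
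$$\tfrac12(1-2/H)^{t/2}+\sum_h\Omega_h\mathbf 1\{T_h>t/2\}.$$
The sum over $t\ge0$ is at most $H/2+2\sum_hT_h\Omega_h\le H/2+CH/\Lambda\le H$. Thus $V^\theta(s)=\sum_t(\mathbb E_sC_0(s_t,a_t)-J(\theta))$ has span at most $H$.

**4. Gradient domination.** In steady state the blocks are independent. With bars denoting means,
$$J(\theta)=\bar g_1\,\mathbb E[6A-F-4AU+\Psi]+A\,\bar g_2\,\mathbb EU,\tag{14}$$
and the first expectation is at least $A$.

Call the noise *good* if $\|\bar a_{b,j}-\theta_b\|\le0.04R_j$ for all $b,j$. By (13) and Gaussian concentration, this fails with probability at most $3d^2e^{-\kappa/2}\le\epsilon^4$. Write $y_0=0.9\theta_0/\rho$ and $\alpha_*=\langle u_*,y_0\rangle$.

*Case 1: $\alpha_*\ge0.2$.* On this convex region, both $g_k$ are affine whenever the noise in the top reading has norm at most $0.04$. That noise has coordinate standard deviation $s\le1/(100\sqrt\kappa)$. Differentiating its density shows that $\bar g_k+\alpha_*$, as a function of $y_0$, has gradient and Hessian bounded by $Cs^{-2}e^{-1/(Cs^2)}\le0.01$.

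At $0.9u_*$ the function $\bar g_k$ vanishes, and by symmetry its gradient is parallel to $u_*$. Also $\|y_0-0.9u_*\|^2\le1.8(0.9-\alpha_*)$. Taylor's theorem therefore places both
$$\bar g_k(y_0)\quad\text{and}\quad\langle\nabla\bar g_k(y_0),\,y_0-0.9u_*\rangle$$
between $0.9(0.9-\alpha_*)$ and $1.1(0.9-\alpha_*)$. By (14), $0\le J\le2\mathcal G_J$, and $J=0$ when $\theta_0=\rho u_*$.

*Case 2: $\alpha_*<0.2$.* Here $\bar g_1\in[0.6,0.9]$ and $\bar g_2\in[0.6,1.9]$, so
$$J\ge0.6A>\epsilon.\tag{15}$$
With Case 1, this shows that $J^*=0$. As a function of the lower blocks,
$$J=6A\bar g_1-\bar g_1\,\mathbb E\Phi,\qquad\Phi=F+\lambda U-\Psi,\qquad\lambda=A(4-\bar g_2/\bar g_1)\in[0,4A].$$
For fixed noise, $\Phi$ is $C\varsigma2^d$-Lipschitz in each $\theta_b$. We may therefore take directional derivatives inside the expectation, and bad noise contributes at most $C\varsigma\epsilon$ per unit length. Since $\Theta$ is a product, $\mathcal G_J$ is a sum of nonnegative contributions, one from each block.

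We first prove
$$\mathcal G_J\ge25A/\mu.\tag{16}$$
Let $z$ be the noiseless reading of $\theta$. If the root is solved at $z$, then $\mathbb EU\ge1-\epsilon^4$. Moving $\theta_0$ toward $\rho u_*$ raises the top correlation at rate at least $0.7$ under good noise. So (14) gives $\mathcal G_J\ge A/2$, which implies (16).

Otherwise take $k,b,h$ from (b). Put $y=\theta_b/R_h$ and move $\theta_b$ in the direction
$$w=0.6k-\Pi(y).$$
Assume good noise, and let $y'$ be the noisy value of $y$.

- *The penalty never increases.* If a term of $\Psi$ for this block is active, then $\|\theta_b\|\ge0.76R_j$. The radial component of $w$ at the noisy mean is then at most $0.6-0.76\cdot0.99<-0.15$.
- *If $\|y\|<0.9$,* the projection is inactive. The correlation with $k$ rises at rate at least $0.1/R_h$, so $\Phi$ rises at rate at least $0.1\varsigma$.
- *If $\|y\|\ge0.9$,* some penalty term is active and unsaturated, because $R_{j+1}/R_j\le\sqrt3$. Hence $\Psi$ falls at rate at least $0.15\varsigma$. When $\|y'\|<1$, the correlation rises. When $\|y'\|>1$, the correlation $\alpha'\le0.54$ changes at rate at least
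$$\frac{0.6(1-\alpha'^2)-0.04\sqrt{1-\alpha'^2}}{R_h\|y'\|}.$$
This is nonnegative unless $\alpha'<-0.9$. In that event the slope in (b) is exactly $\delta_h$, and the loss is at most $0.04\varsigma$.

In all cases $\mathbb E\Phi$ rises at rate at least $0.09\varsigma$. The point $\theta_b+\rho w/4$ lies in the ball of radius $\rho$. So $\mathcal G_J\ge0.6\cdot0.09\,\varsigma\rho/4\ge25A/\mu$, proving (16).

Next we bound $J$ from above. Call a lower block *far* if $\varsigma\|\theta_b\|\ge A/d$. By (12), such a block has $\|\theta_b\|\ge\Lambda^2R_d/2$. Move it in the direction $-\theta_b$. Under good noise, $\Psi$ falls at rate at least $0.9\varsigma\|\theta_b\|$. The projected reading moves at speed at most $R_d/\|\theta_b\|$, so $F+\lambda U$ changes at rate at most
$$\frac{CA\delta_d}{\varsigma\|\theta_b\|}\le Cd\delta_d\le0.1\,\varsigma\|\theta_b\|.$$
Each far block therefore contributes at least $\varsigma\|\theta_b\|/3$ to $\mathcal G_J$.

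Since $\mathbb E\Psi\le2d^2\delta_d+\varsigma\sum_{b\ne0}\|\theta_b\|$, equations (14) and (16) yield
$$J\le11A+3\mathcal G_J\le(11\mu/25+3)\,\mathcal G_J\le\mu\,\mathcal G_J.$$
Thus Assumption 2 holds for every choice of keys.

**5. The information bound.** Only a redraw depends on the keys, even with a simulator. Regard each redraw as a *query*: the agent presents an action record and receives $\pm1/4$ with mean $\bar c$. Count the output $\theta$ as one further query, whose record consists of copies of $\theta$.

Consider an auxiliary oracle with a pointer $l$, initially $1$. When a query hits key $l$, the pointer advances by one. The oracle then answers according to $\bar c^{[l]}$, using the updated pointer. Call a query a *jump* if it hits a key beyond the pointer's position before that query. By (c), the true and auxiliary oracles can be coupled to agree until the first jump.

In the auxiliary process, keys beyond the pointer are independent of the past. A uniform unit vector has correlation above $0.1$ with a fixed vector of the unit ball with probability at most $e^{-\kappa/200}$. For large $C_*$, a jump therefore occurs within $\epsilon^{-12}$ queries with probability at most $\epsilon/3$.

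Suppose the pointer has just reached a key $l$ of height one. Condition on the past and on all earlier keys. By (a),
$$|\bar c^{[l]}-\bar c^{[l-1]}|\le A_1+2\delta_2\le9\delta_1.$$
Compare the two experiments in which the next $n_*=\lfloor c'/\delta_1^2\rfloor$ answers are drawn from $\bar c^{[l]}$ and from $\bar c^{[l-1]}$. Each answer contributes at most $C\delta_1^2$ to their relative entropy. For a small absolute constant $c'$, Pinsker's inequality bounds their total variation distance by $1/4$.

In the second experiment the queries are independent of key $l$. They hit it with probability at most $n_*e^{-\kappa/200}\le1/4$. Consequently, with conditional probability at least $1/2$, the pointer stays at $l$ for $n_*$ queries.

There are $2^d$ keys of height one, and all precede the last two keys. By Azuma's inequality, passing them takes at least $2^dn_*/4$ queries, except with probability $e^{-2^d/8}\le\epsilon/3$.

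On the other hand,
$$N\le c_0\Lambda^{-24}\mathcal N(\epsilon)\le8c_0H2^d/\delta_1^2,$$
and each interaction is a query with probability $2/H$. For small $c_0$, Chernoff's bound shows that the number of queries, including the output, is less than $2^dn_*/4\le\epsilon^{-12}$, except with probability $\epsilon/3$.

Thus, with probability at least $1-\epsilon$, no query hits either of the last two keys. The output then has $\alpha_*\le0.1$, and (15) proves the first assertion.

On the same event, every redraw has $U=0$ and $g_1=c_1\ge0.7$, so its mean is at least $3A$. Off this event, the mean is at least $-C\Lambda\epsilon$. Redraw times are independent of earlier signs, and the initial stored cost is $1/4$. The expected cost at each step is therefore at least $3A(1-\epsilon)-C\Lambda\epsilon^2\ge\epsilon$. Since $J^*=0$, the regret is at least $\epsilon N$. ∎
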